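# Distributed risk-averse optimization with few exchanges and undecided risk levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents can often sample their own losses more easily than they can communicate, and they may not yet know how risk-averse they need to be. This paper studies the minimization of an average of local conditional value-at-risk (CVaR) objectives in dimension $d$. Each agent makes $n$ noisy evaluations of a convex Lipschitz loss, the network exchanges information $R$ times, and $p$ agents choose their risk levels only after sampling has ended. We prove that the minimax optimality gap is $n^{-\gamma_R}$ up to logarithmic factors, where

$$\gamma_R=\frac{2}{4+\kappa}\left[1-\Big(\frac{d-\kappa}{d+4}\Big)^{R}\right],\qquad \kappa=\min\{p,d\}.$$

The upper bound needs no smoothness, strong convexity, or density assumption. The lower bound permits messages of any size and fully adaptive sampling between exchanges. For $p<d$, the centralized rate is reached after $(1+o(1))\log\log n/\log\frac{d+4}{d-p}$ exchanges, and no sooner. For $p\ge d$, one exchange is as good as unlimited communication.

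## 1 Introduction

A distributed optimization method spends two resources: local evaluations and messages between agents [2]. In sensing and power applications, an agent may experiment with its own subsystem for a long time, while a network-wide exchange is possible only occasionally. It is therefore useful to know the accuracy that a given number of exchanges permits.

When rare losses matter, CVaR is a standard replacement for the expected loss [3]. Wang, Huang, Xu, and Johansson [1] consider $m$ agents that solve

$$\min_{x\in\mathcal X}\ \mathcal C_\alpha(x)=\frac1m\sum_{i=1}^m C^i_{\alpha_i}(x),\tag{1}$$

where $C^i_{\alpha_i}$ is the CVaR of agent $i$ at its individual level $\alpha_i$. Their zeroth-order method communicates at every iteration. Tuning its ergodic bound for $n$ evaluations per agent gives a gap of $\widetilde{\mathcal O}(n^{-1/8})$ after order $n^{1/2}$ iterations.

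That method forms an entire empirical distribution and then evaluates it at one level. The same data could serve an agent that selects its level later, for example after inspecting the trade-off between cost and risk. This suggests our question: *if $p$ agents leave their levels undecided during sampling, how much is each exchange worth?*

For a single learner with a fixed objective, the rate is $n^{-1/2}$ up to logarithms, both for the mean [4] and for CVaR [5]. The logarithms were recently removed for the mean in dimension one [6]. Round complexity has been studied for batched bandits [7], collaborative best-arm identification [8], highly smooth zeroth-order problems [9], and distributed first-order methods [10, 11]. Learning a univariate convex function by adaptive sampling is treated in [12], and convex bandits with Hölder-continuous contexts in [13].

The closest work is that of Duchi, Ruan, and Yun [14], who obtain exponents of a similar geometric form for batched convex optimization. Their learner has one objective and fixes all queries of a round in advance. Their lower bounds therefore do not apply to agents that adapt after every observation, and their upper bounds do not cover undecided risk levels.

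In this paper, we determine the minimax exponent for every $d$, $p$, and $R$. At accuracy $\epsilon$, the undecided levels leave about $\epsilon^{-\kappa/2}$ regions that may contain the eventual optimizer. Refining one region to accuracy $\epsilon'$ without hearing from the other agents takes $(\epsilon/\epsilon')^{d/2}$ locations and $(\epsilon')^{-2}$ evaluations at each. Setting the product equal to $n$ gives

$$\gamma_0=0,\qquad (d+4)\gamma_k=2+(d-\kappa)\gamma_{k-1},\tag{2}$$

whose solution is the exponent in the abstract.

We make three contributions.

1. We give an algorithm with gap $\widetilde{\mathcal O}(n^{-\gamma_R})$, simultaneously for all choices of the undecided levels. A minimum principle lets an agent cover its range of levels at essentially the sampling cost of one.
2. We prove a matching lower bound for every protocol with $R$ exchanges. To our knowledge, this trade-off is new even when all levels are known.
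3. We identify the number of exchanges needed to match a centralized benchmark, and show how the graph diameter enters the exponent.

Section 2 specifies the model. Section 3 presents the algorithm, which Section 4 analyzes. Section 5 proves the lower bound, and Section 6 compares the result with the centralized benchmark. Section 7 concludes, and Section 8 contains the auxiliary proofs.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $(z)_+=\max\{z,0\}$. The oscillation of a function is its supremum minus its infimum. A function $G$ is *semiconcave* if $G-\frac12\|\cdot\|^2$ is concave. Subgradients are taken relative to the domain. Constants $c,C>0$, including those in $\mathcal O(\cdot)$, may depend on the fixed problem parameters $d,m,\mathcal X,L,U,\underline\alpha,\bar\alpha$, but never on $n$ or $R$. The notation $\widetilde{\mathcal O}(\cdot)$ also hides a fixed power of $\log n$.

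## 2 Preliminaries

There are $m\ge2$ agents. The known set $\mathcal X\subset\mathbb R^d$ is compact and convex, with the origin in its interior. A query by agent $i$ at $x\in\mathcal X$ returns $J^i(x,\xi^i)$ for a fresh independent sample $\xi^i$. The losses and distributions are unknown and satisfy the conditions of [1].

**Assumption 1.** Every $J^i(\cdot,\xi^i)$ is convex, $L$-Lipschitz, and bounded in absolute value by $U$.

### 2.1 CVaR

Let $\Phi^i(x,\tau)=\mathbb E[(J^i(x,\xi^i)-\tau)_+]$. Following [3],

$$C^i_{\alpha_i}(x)=\min_{\tau\in\mathbb R}\big\{\tau+\Phi^i(x,\tau)/\alpha_i\big\}.$$

Fix $0<\underline\alpha<\bar\alpha<1$ and $0\le p\le m$. Agents $i>p$ have known levels in $[\underline\alpha,\bar\alpha]$. Agents $i\le p$ are *undecided* and may choose any levels in this interval. Let $\mathcal A$ be the resulting set of profiles, and let $\mathcal C_\alpha^*$ be the optimal value of (1).

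### 2.2 Graph

An *exchange* makes all data collected so far available to every agent. Suppose, as in [1], that the union of any $q$ consecutive communication graphs is connected. Flooding then reaches a new agent at least every $q$ steps, so an exchange takes at most $(m-1)q$ steps.

A protocol has $R$ epochs, each ending with an exchange. Within an epoch, an agent chooses queries adaptively using earlier exchanges, its own observations, and random seeds. It makes at most $n\ge3$ queries in total. After the last exchange, the profile $\alpha$ is announced and the protocol returns $\hat x(\alpha)\in\mathcal X$. The minimax gap is

$$\mathcal E_n(R)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\Big[\sup_{\alpha\in\mathcal A}\big(\mathcal C_\alpha(\hat x(\alpha))-\mathcal C_\alpha^*\big)\Big].$$

## 3 Distributed risk-averse algorithm

This section describes Algorithm 1. Here and in Section 4, we apply a common affine rescaling so that all losses lie in $[0,1]$.

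We first replace each undecided level by a parameter on which the objective depends smoothly. For $i\le p$, define

$$H^i(x,y)=\min_{0\le\tau\le1}\Big\{\tau+\tfrac12\big(y+\Phi^i(x,\tau)\big)_+^2\Big\},\qquad y\in\mathbb R.\tag{3}$$

For $i>p$, let $H^i(x,y)=C^i_{\alpha_i}(x)$, so the second argument is irrelevant. For $y\in\mathbb R^p$, set

$$F(x,y)=\frac1m\sum_{i=1}^mH^i(x,y_i),\qquad F^*(y)=\min_{x\in\mathcal X}F(x,y),$$

$$S_y(t)=\{x\in\mathcal X:F(x,y)\le F^*(y)+t\}.$$

The relevant parameter set is $Y=[0,\bar y]^p$, where $\bar y=\lceil1/\underline\alpha\rceil$. For $y\in Y$, each $H^i(\cdot,y_i)$ has oscillation at most one, so $S_y(1)=\mathcal X$.

The agents describe these sublevel sets by simplices. A simplex $T$ is *fat* in a convex body $S$ if $T\subseteq S$ and $\operatorname{vol}T\ge c_d\operatorname{vol}S$. The constant $c_d$ is fixed in Lemma 2. By *$T$-coordinates* we mean affine coordinates in which $T$ is a regular simplex with inscribed ball $\mathbb B$.

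Choose accuracies $1=\epsilon_0\ge\dots\ge\epsilon_R$ that are powers of $1/4$. The grid $Y_k=Y\cap\sqrt{\epsilon_k}\,\mathbb Z^p$ divides $Y$ into cubic cells. When $p=0$, there is one grid point and one cell. After epoch $k$, the agents will share a fat simplex $T_k(y)$ in $S_y(\epsilon_k)$ for every $y\in Y_k$.

Consider epoch $k$, and write $\epsilon=\epsilon_{k-1}$ and $\theta=\epsilon_k/(16\epsilon)$. For a cell $y^0+[0,\sqrt\epsilon]^p$, use $T$-coordinates with $T=T_{k-1}(y^0)$. Let $K=\mathcal X\cap A\mathbb B$, where the constant $A$ is fixed in Proposition 2.

Agent $i$ estimates $H^i(\cdot,y_i^0)$ to accuracy $\epsilon$ at the vertices of $T$, and interpolates these estimates by an affine function $\ell^i$. Its normalized local function is

$$f^i(x,s)=\frac{H^i(x,y_i^0+s\sqrt\epsilon)-\ell^i(x)}{\epsilon},\qquad (x,s)\in K\times[0,1].\tag{4}$$

This function may be very steep in parts of $K$, where a lower estimate will suffice. For a convex continuous $\phi$ on $K$, define its Lipschitz envelope

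$$\phi^{[B]}(x)=\min_{z\in K}\{\phi(z)+B\|x-z\|\}.$$

A number $v$ is a *$(B,\theta)$-estimate* of $\phi$ at $x$ if

$$\phi^{[B]}(x)-\theta\le v\le\phi(x)+\theta.\tag{5}$$

We use the constants $M=32m$ and $B=mM(2+A)$.

**Algorithm 1: Risk-averse learning with $R$ exchanges**

1. For every $y\in Y_0$, let $T_0(y)$ be a fat simplex in $\mathcal X$.
2. For $k=1,\dots,R$:
   - For every cell of $Y_{k-1}$, each agent builds a model $\hat f^i$ that supplies $(B,\theta)$-estimates of (4), using Proposition 1.
   - The agents exchange the pairs $(\hat f^i,\ell^i)$.
   - For every $y\in Y_k$, they select a cell containing $y$ and write $y_i=y_i^0+s_i\sqrt\epsilon$, with $s_i=0$ for $i>p$. They apply Lemma 2 to the values $\frac1m\sum_i(\hat f^i(\cdot,s_i)+\ell^i/\epsilon)$. This gives $T_k(y)$ and, after multiplication by $\epsilon$, an estimate $\hat F_k^*(y)$.
3. Given $\alpha$, minimize $\hat F_R^*(y)-\frac1m\sum_{i\le p}y_i/\alpha_i$ over $Y_R$. Return a vertex of $T_R(\hat y)$, where $\hat y$ is a minimizer.

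## 4 Convergence analysis

Section 4.1 constructs the local models, Section 4.2 analyzes one epoch, and Section 4.3 derives the rate. We begin with two auxiliary results.

**Lemma 1 (Lifting).** Each $H^i$ is continuous, jointly convex, and semiconcave in $y$. For $i\le p$,

$$C^i_{\alpha_i}(x)=\min_{0\le y\le\bar y}\{H^i(x,y)-y/\alpha_i\}+\frac1{2\alpha_i^2}.\tag{6}$$

Suppose $\hat H^i(x,\cdot)$ is computed from an empirical distribution function with uniform error at most $\Delta$. Then $\hat H^i(x,\cdot)-H^i(x,\cdot)$ is bounded by $C\Delta$ and is $C\Delta$-Lipschitz on $[0,\bar y]$.

**Lemma 2 (Simplex search).** There is $c_d>0$, depending only on $d$, such that every convex body has a fat simplex and the following holds. Let $K$ be a convex body with $\mathbb B\subseteq K\subseteq A\mathbb B$. Let $\phi$ be convex and continuous on $K$, with minimum $\phi^*$ and $\phi\le\phi^*+M'$ on $\mathbb B$. If $0<32\theta'\le M'$, then $\mathcal O(\log(M'/\theta'))$ adaptively requested $(M',\theta')$-estimates determine

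- a fat simplex in $\{\phi\le\phi^*+16\theta'\}$, and
- a number within $3\theta'$ of $\phi^*$.

Both lemmas are proved in the Appendix.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] bounds the probability that a batch of size $b$ has uniform error above $\Delta$ by $2e^{-2b\Delta^2}$. Whenever accuracy $\Delta$ is needed, an agent draws a fresh batch of size $\lceil\Delta^{-2}\log(2n)\rceil$. Since it draws at most $n$ batches, all batches in the network are accurate with probability at least $1-m/n$. We work on this event. If a step is undefined or would exceed the budget, the protocol returns the origin.

We also use two elementary facts. First, the optimality condition for a minimizer $z$ in the definition of $\phi^{[B]}(x)$ gives

$$g\in\partial\phi(z),\qquad \|g\|\le B,\qquad \langle g,x-z\rangle=B\|x-z\|\tag{7}$$

for some $g$. Conversely, every affine minorant of $\phi$ with slope of norm at most $B$ lies below $\phi^{[B]}$.

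Second, let $G$ be semiconcave on a box in $\mathbb R^{d'}$ with vertices in $h\mathbb Z^{d'}$. If $Z$ is this box or its boundary, then

$$\min_{Z\cap h\mathbb Z^{d'}}G\le\min_ZG+d'h^2/8.\tag{8}$$

Indeed, round each coordinate of a minimizer to an adjacent lattice value without bias. The rounded point remains in $Z$ and has total variance at most $d'h^2/4$. Jensen's inequality gives (8).

### 4.1 Local models

Fix an agent and a cell, and write $f=f^i$. By Lemma 1, $f$ is jointly convex and semiconcave in $s$. Define

$$e(w,s)=\min_{z\in K}\{f(z,s)+\tfrac12\|z-w\|^2\},$$

$$G_x(w,s)=f(x,s)+\tfrac12\|x-w\|^2-e(w,s)\ge0.$$

The function $e$ is jointly convex, so $G_x$ is semiconcave in $(w,s)$. For fixed $s$, $G_x$ is also convex in $w$, being a maximum of affine functions.

Sampling $e$ on a lattice of mesh about $\sqrt\theta$ is the functional form of the polytope approximations of Dudley [16] and Bronshtein and Ivanov [17]. However, the parameter $s$ makes this lattice $(d+1)$-dimensional, which is too expensive. The next lemma allows us to restrict the expensive evaluations to a $d$-dimensional set.

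**Lemma 3 (Minimum principle).** Let $W=[-\Omega,\Omega]^d$ with $\Omega\ge B'+2A$ and $B'>0$. Let $Q=W\times[s_0,s_1]$, where $0\le s_0<s_1\le1$. For every $x\in K$ and $s\in[s_0,s_1]$,

$$\min_{\partial Q}G_x\ \le\ \min_{w\in W}G_x(w,s)\ \le\ f(x,s)-f(\cdot,s)^{[B']}(x).\tag{9}$$

*Proof.* Apply (7) to $f(\cdot,s)$ with constant $B'+A$, and set $w=z+g\in W$. Then $z$ attains $e(w,s)$. Since $\|x-z\|\le2A$,

$$e(w,s)-\tfrac12\|x-w\|^2=f(z,s)+\langle g,x-z\rangle-\tfrac12\|x-z\|^2\ge f(z,s)+B'\|x-z\|.$$

This proves the second inequality. Letting $B'$ and $\Omega$ tend to infinity also shows that $\inf_{w\in\mathbb R^d}G_x(w,s)=0$ for every $s$.

For the first inequality, let $\mu=\min_{\partial Q}G_x$ and $v(s')=\min_{w\in W}G_x(w,s')$. Whenever $v(s')<\mu$, the minimum is attained in the interior of $W$. By convexity it is a global minimum, so $v(s')=0$.

Thus, on $[s_0,s_1]$, the continuous function $v$ takes values in $\{0\}\cup[\mu,\infty)$. Since $v(s_0)\ge\mu$, the intermediate value theorem gives $v\ge\mu$ throughout. ∎

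We combine this principle with a multilevel scheme in the spirit of [18].

**Proposition 1.** Suppose $f(\cdot,s)$ has oscillation at most $M$ on $\mathbb B$ for every $s$. Using at most

$$C\epsilon^{-2}\theta^{-2-d/2}\log^C(n/\theta)\tag{10}$$

queries, the agent can construct $\hat f$ such that $\hat f(x,s)$ is a $(B,\theta)$-estimate of $f(\cdot,s)$ at $x$ for all $x\in K$ and $s\in[0,1]\cap\sqrt\theta\,\mathbb Z$.

*Proof.* Let $h\le1/2$ be a power of $1/2$, chosen below. Lattice points will mean points of $h\mathbb Z^{d+1}$. Put $\sigma_j=\max\{h,2^{1-2^j}\}$, and let $\nu$ be the first index with $\sigma_\nu=h$. Then

$$\sigma_0=1,\qquad \sigma_{j-1}^2\le2\sigma_j\quad(1\le j\le\nu),\qquad 2^\nu=\mathcal O(\log(1/h)).\tag{11}$$

For an integer $\Gamma$, let $W_j=[-\Gamma^{\nu+1-j},\Gamma^{\nu+1-j}]^d$.

For $w\in W_j$, consider $\phi=f(\cdot,s)+\frac12\|\cdot-w\|^2$, whose minimum is $e(w,s)$. Subgradients of $f(\cdot,s)$ at the origin have norm at most $M$, so $f(\cdot,s)\ge f(0,s)-AM$ on $K$. Hence there is $M_j$ with $32\le M_j\le C\Gamma^{\nu+1-j}$ such that $\phi\le\phi^*+M_j$ on $\mathbb B$ and the quadratic term is $M_j$-Lipschitz on $K$. Here $C$ does not depend on $\Gamma$. We can therefore fix a constant $\Gamma\ge B+2A$ for which the half-width of $W_{j-1}$ is at least $2M_j+2A$ for every $j\ge1$.

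*Direct evaluations.* Consider all lattice points in $W_0\times\{0,1\}$ and in $\partial W_j\times[0,1]$, $0\le j<\nu$. At each one, apply Lemma 2 to $\phi$, estimating each requested value to accuracy $h^2$. This estimates $e$ with error at most $\theta_0=3h^2$. There are $\mathcal O(\nu\Gamma^{d(\nu+1)}h^{-d})$ such points. By Lemma 1, each requested value costs $\mathcal O(\epsilon^{-2}h^{-4}\log n)$ queries.

*Refinement.* Suppose $e$ is known within $\theta_{j-1}\ge\theta_0$ at the lattice points with $w\in W_{j-1}$ and $s\in\sigma_{j-1}\mathbb Z$. Fix a lattice point $(w,s)$ with $w\in W_j$ and $s\in\sigma_j\mathbb Z$. Choose consecutive multiples $s_0,s_1\in[0,1]$ of $\sigma_{j-1}$ that enclose $s$, and let $Q=W_{j-1}\times[s_0,s_1]$. An estimate $\hat e$ is already available at every lattice point of $\partial Q$.

When Lemma 2 requests a value at $x$, draw one batch at $x$. Use it to estimate all differences $f(x,s)-f(x,s')$, $s'\in[s_0,s_1]$, to accuracy $h^2$. By the Lipschitz bound in Lemma 1, this takes only $\mathcal O(\sigma_{j-1}^2\epsilon^{-2}h^{-4}\log n)$ queries. Denote the estimates by $\hat D(s')$, and form

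$$v=\max_{(w',s')\in\partial Q\cap h\mathbb Z^{d+1}}\big\{\hat e(w',s')-\tfrac12\|x-w'\|^2+\hat D(s')\big\}.$$

With exact inputs, the expression in braces equals $f(x,s)-G_x(w',s')$. By (8) and (9), $v$ is therefore a $(2M_j,\theta')$-estimate of $f(\cdot,s)$ at $x$, where $\theta'=\theta_{j-1}+(d+1)h^2$.

Since the quadratic term is $M_j$-Lipschitz, $v+\frac12\|x-w\|^2$ is an $(M_j,\theta')$-estimate of $\phi$. Lemma 2 now gives $e(w,s)$ within

$$\theta_j=3\theta_{j-1}+3(d+1)h^2.$$

*Output and cost.* After level $\nu$, define for $s\in[0,1]\cap h\mathbb Z$

$$\hat f(x,s)=\max_{w\in W_\nu\cap h\mathbb Z^d}\{\hat e(w,s)-\tfrac12\|x-w\|^2\}.$$

By (8) and the second inequality of (9), this is a $(B,\theta_\nu+dh^2)$-estimate. Choose the largest $h$ for which $\theta_\nu+dh^2\le\theta$. All intermediate errors are then at most one, as the applications of Lemma 2 require. Also, $\sqrt\theta$ is a multiple of $h$, because both are powers of $1/2$.

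By (11), $3^\nu$ and $\Gamma^\nu$ are bounded by powers of $\log(2/h)$. Since $\theta_\nu=\mathcal O(3^\nu h^2)$, the quantity $h^{-2}$ is at most $\theta^{-1}$ times a logarithmic factor. Level $j$ treats $\mathcal O(\Gamma^{d(\nu+1)}h^{-d}/\sigma_j)$ points, and $\sigma_{j-1}^2/\sigma_j\le2$. Every level thus costs $\epsilon^{-2}h^{-d-4}$ up to logarithmic factors, which proves (10). ∎

### 4.2 Iteration relation

**Proposition 2.** There is a constant $A$ with the following property. Suppose $T_{k-1}(y)$ is fat in $S_y(\epsilon_{k-1})$ for all $y\in Y_{k-1}$. Then, for all $y\in Y_k$, the simplex $T_k(y)$ is fat in $S_y(\epsilon_k)$ and $|\hat F_k^*(y)-F^*(y)|\le\epsilon_k$. In epoch $k$, each agent makes at most

$$C\epsilon_{k-1}^{(d-p)/2}\epsilon_k^{-(d+4)/2}\log^C(n/\epsilon_k)\tag{12}$$

queries.

*Proof.* For fixed $x$, the gap $F(x,y)-F^*(y)$ is nonnegative. It is semiconcave on $\mathbb R^p$ because $F^*$ is convex. Applying semiconcavity at $y'$, $2y-y'$, and their midpoint gives

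$$S_y(t)\subseteq S_{y'}(2t+\|y-y'\|^2).\tag{13}$$

Fix a cell and use the notation of Section 3. For every $y$ in the cell, (13) yields

$$T\subseteq S_y((2+p)\epsilon),\qquad S_y(\epsilon)\subseteq S_{y^0}((2+p)\epsilon).$$

By contraction toward a minimizer, the last set has volume at most $(2+p)^d\operatorname{vol}S_{y^0}(\epsilon)\le(2+p)^dc_d^{-1}\operatorname{vol}T$. A convex set of bounded volume that contains $\mathbb B$ has bounded radius. Hence a constant $A$ ensures $S_y(\epsilon)\subseteq K$ throughout the cell. Restricting to $K$ changes neither $F^*(y)$ nor $S_y(\epsilon_k)$.

We next check the hypothesis of Proposition 1. At a minimizer of $F(\cdot,y^0)$, choose subgradients of the functions $H^i(\cdot,y_i^0)$ that sum to zero. The remainders after subtracting the corresponding affine minorants are nonnegative, and their sum is at most $m\epsilon$ on $T$. It follows that $|H^i(\cdot,y_i^0)-\ell^i|\le(m+1)\epsilon$ on $T$.

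If $y$ lies in the cell and differs from $y^0$ only in coordinate $i$, then

$$H^i(\cdot,y_i)-H^i(\cdot,y_i^0)=m\big(F(\cdot,y)-F(\cdot,y^0)\big).$$

By (13), this function has oscillation at most $4m\epsilon$ on $T$. Thus $f^i(\cdot,s)$ has oscillation at most $6m+2\le M$ on $\mathbb B$.

It remains to combine the models. Let $\phi=F(\cdot,y)/\epsilon$ on $K$, so that $\phi\le\phi^*+M$ on $\mathbb B$. For $x\in K$, choose $z$ and $g$ as in (7) with constant $M$. The subdifferential sum rule gives

$$g=\frac1m\sum_i(g_i+\nabla\ell^i/\epsilon),\qquad g_i\in\partial f^i(\cdot,s_i)(z).$$

The remainders $f^i(u,s_i)-f^i(z,s_i)-\langle g_i,u-z\rangle$ are nonnegative. For $u\in\mathbb B$, their average is at most $M+M(1+A)$. Comparing oscillations on $\mathbb B$ gives $2\|g_i\|\le M+mM(2+A)$, and hence $\|g_i\|\le B$. Consequently,

$$\frac1m\sum_i\Big(f^i(\cdot,s_i)^{[B]}(x)+\frac{\ell^i(x)}\epsilon\Big)\ge\phi(z)+\langle g,x-z\rangle=\phi^{[M]}(x).$$

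For $y\in Y_k$, each $s_i$ is a multiple of $4\sqrt\theta$. The averaged model therefore supplies $(M,\theta)$-estimates of $\phi$. Since $16\theta\epsilon=\epsilon_k$, Lemma 2 proves both accuracy claims. Multiplying (10) by the $\mathcal O(\epsilon^{-p/2})$ cells gives (12), which also absorbs the cost of estimating $\ell^i$. ∎

### 4.3 Convergence rate

**Theorem 1.** Under Assumption 1, for all $n\ge3$ and $R\ge1$,

$$\mathcal E_n(R)\le C(\log n)^C\,n^{-\gamma_R}.$$

*Proof.* Let $\Lambda(y)=\frac1m\sum_{i\le p}\big(y_i/\alpha_i-1/(2\alpha_i^2)\big)$. By (6),

$$\mathcal C_\alpha(x)=\min_{y\in Y}\{F(x,y)-\Lambda(y)\}.$$

Let $x^*$ minimize $\mathcal C_\alpha$. Proposition 2, applied inductively, and (8) give

$$\begin{aligned}
\mathcal C_\alpha(\hat x(\alpha))&\le F^*(\hat y)-\Lambda(\hat y)+\epsilon_R\\
&\le\min_{y\in Y_R}\{F(x^*,y)-\Lambda(y)\}+3\epsilon_R\\
&\le\mathcal C_\alpha^*+(3+p/8)\epsilon_R.
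\end{aligned}$$

This holds for all $\alpha$ on the same event. Its complement contributes $\mathcal O(1/n)$ to the expected gap.

If $p\ge d$, use one epoch, since $\gamma_R=\gamma_1$. Otherwise, use at most $\lceil\log n\rceil$ epochs. This changes $n^{-\gamma_R}$ by at most a constant factor, because $\gamma_k$ converges geometrically.

Put $\tilde n=n/(C_1\log^{C_1}n)$. We may assume $\tilde n\ge1$, since the claim is trivial otherwise. Let $\epsilon_k$ be the power of $1/4$ in $(\tilde n^{-\gamma_k}/4,\tilde n^{-\gamma_k}]$. By (2) and (12), each epoch uses $\widetilde{\mathcal O}(\tilde n)$ queries. The total is at most $n$ for a sufficiently large constant $C_1$, and the stated bound follows. ∎

**Remark 1.** Algorithm 1 establishes the optimal dependence on the sampling and exchange budgets. Its constants grow rapidly with $d$, and its messages are large. It is not intended as a practical replacement for the method of [1].

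## 5 Lower bound

This section shows that no protocol improves the exponent. The optimizer is located by a chain of increasingly small perturbations, held alternately by two agents. Each agent needs the other's information to learn where to sample next. The argument adapts pointer chasing [19, 20] to noisy evaluations. Nested perturbations are also used in [14].

### 5.1 Hard instances

Rescale so that $[-1,1]^d\subseteq\mathcal X$. Mark any two agents, and call them *even* and *odd*. For a small constant $\varrho\le1/8$ and positive integers $N_1,\dots,N_R$, put

$$h_0=1,\qquad h_k=\varrho h_{k-1}/N_k.$$

Construct a tree with root $0\in\mathbb R^d$. The children of a node $z$ of depth $k-1$ are the points of $z+h_k\{0,\dots,N_k-1\}^d$. Nodes at different depths are regarded as distinct.

A node $z$ of depth $k$ has cube $Q_z=z+(-h_k/2,h_k/2)^d$ and core $z+[-h_k/4,h_k/4]^d$. Cubes of equal depth are disjoint, and each lies in the core of its parent.

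Every node carries an independent uniform *pointer* $\omega(z)$, which determines a vector $t(z)$:

- At depth $k<R$, take $\omega(z)\in\{0,\dots,N_{k+1}-1\}^{d-\kappa}$ and $t(z)=h_{k+1}(0,\omega(z))$.
- At depth $R$, take $\omega(z)\in\{0,1\}$ and $t(z)=(\varrho h_R\,\omega(z),0,\dots,0)$.

Fix a smooth function $\varphi$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For a node of depth $k$, define

$$\chi_z(x)=\langle t(z),x-z\rangle\,\varphi\big((x-z)/h_k\big).$$

The even agent owns the nodes of even depth, and the odd agent owns the others. For a marked agent $i$, let $\psi^i(x)=\frac14\|x\|^2-\sum_z\chi_z(x)$, summed over its nodes. For unmarked agents, let $\psi^i=0$.

Choose a smooth $b:[0,1]\to[0,\infty)$ with $b(0)=b(1)=0$, $b=1$ on $[\underline\alpha,\bar\alpha]$, and $\int_0^{\underline\alpha}b=\underline\alpha$. With $\xi$ uniform on $[0,1]$, set

$$J^i(x,\xi)=\mu_1\left[-\xi+\mu_2\Big(b(\xi)\psi^i(x)-\mathbf 1\{i\le\kappa\}\frac{\bar\alpha-2\xi}{\bar\alpha-\underline\alpha}\,x_i\Big)\right].\tag{14}$$

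Finally, draw independent uniform digits $a_k\in\{0,\dots,N_k-1\}^\kappa$, and define the path

$$z_0=0,\qquad z_k=z_{k-1}+h_k\big(a_k,\omega(z_{k-1})\big).$$

The announced levels are $\alpha_i=\bar\alpha-(\bar\alpha-\underline\alpha)(z_R)_i$ for $i\le\kappa$, and $\alpha_i=\bar\alpha$ for $\kappa<i\le p$. The digits are independent of the losses and of all sampled data.

**Lemma 4.** For sufficiently small constants $\varrho,\mu_1,\mu_2>0$, independent of $R$ and the $N_k$:

1. The losses (14) satisfy Assumption 1.
2. Changing the pointer of a node $z$ of depth $k$ affects only queries by its owner in $Q_z$. The Kullback–Leibler divergence for each such query is at most $Ch_k^4$.
3. For the announced profile, $\mathcal C_\alpha(x)-\mathcal C_\alpha^*\ge c\|x-z_R-t(z_R)\|^2$.

The proof is in the Appendix.

### 5.2 Information analysis

Let $\Pi_0$ contain all random seeds of the protocol and all noise variables of the unmarked agents. Let $\Pi_k$ also contain the queries and observations of the marked agents through epoch $k$. Writing $\mathrm{TV}$ for total variation distance, define

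$$\beta_k=\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(\omega(z_k)\mid\Pi_k,z_k),\ \mathrm{uniform}\big).$$

In particular, $\beta_0=0$.

**Proposition 3.** For $1\le k\le R$,

$$\beta_k\le\beta_{k-1}+C\sqrt{nh_k^4/P_k},\qquad P_k=(N_1\cdots N_{k-1})^\kappa N_k^d.$$

*Proof.* For a node $z$ of depth $k$, let $\delta(z)\in[0,1]$ be the total variation distance from uniform of the law of $\omega(z)$ given $\Pi_k$ and all other pointers. The event $\{z_k=z\}$ depends only on the digits and on pointers of smaller depth. Convexity of total variation therefore gives

$$\beta_k\le\mathbb E\,\delta(z_k).\tag{15}$$

By Pinsker's inequality, $2\mathbb E\,\delta(z)^2$ is at most the mutual information between $\omega(z)$ and $\Pi_k$ given the other pointers. This is at most the expected divergence between the law of $\Pi_k$ given all pointers and its law when $\omega(z)$ is reset to zero. By the chain rule and Lemma 4, the latter is at most $Ch_k^4$ times the expected number of the owner's queries in $Q_z$. These cubes are disjoint, so

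$$\sum_{z\text{ of depth }k}\mathbb E\,\delta(z)^2\le Cnh_k^4.\tag{16}$$

We now use the restriction on communication. Let agent $i$ own depth $k$, and let agent $i'$ own depth $k-1$. Given $\Pi_0$, the likelihood of the data factors into two terms, each involving only one agent's pointers and observations. Thus their pointer arrays are independent given $\Pi_{k-1}$. The same factorization shows that the family $\delta(\cdot)$ depends only on the pointers and data of agent $i$.

During epoch $k$, the data of agent $i$ are generated from $\Pi_{k-1}$, its own pointers, and fresh noise. Hence $\delta(\cdot)$ is independent of the pointers of agent $i'$ given $\Pi_{k-1}$. Conditioning further on $z_{k-1}$ preserves this independence, because it imposes separate conditions on the two pointer arrays and the digits.

Given $(\Pi_{k-1},z_{k-1})$, the pointer $\omega(z_{k-1})$ is therefore independent of $(\delta(\cdot),a_k)$. Replacing it by an independent uniform pointer yields

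$$\mathbb E\,\delta(z_k)\le\beta_{k-1}+\mathbb E\,\delta(\tilde z),$$

where $\tilde z$ is a uniformly chosen child of $z_{k-1}$. Given all pointers and all data, the digits are still uniform, so $\tilde z$ is uniform on a set of $P_k$ nodes. The Cauchy–Schwarz inequality and (16) give $\mathbb E\,\delta(\tilde z)\le C\sqrt{nh_k^4/P_k}$. Together with (15), this proves the claim. ∎

**Theorem 2.** For all $n\ge3$ and $R\ge1$,

$$\mathcal E_n(R)\ge\max\big\{c^R\,n^{-\gamma_R},\ c\,n^{-2/(4+\kappa)}\big\}.$$

The bound remains valid if the supremum over $\alpha$ is moved outside the expectation.

*Proof.* Put $\tilde n=C_2R^2\varrho^{-dR}n$, where $C_2\ge1$. Successively choose $N_k$ as the least positive integer such that

$$h_k^{d+4}\le h_{k-1}^{d-\kappa}/\tilde n.$$

Since $P_k\ge\varrho^{dR}h_{k-1}^{d-\kappa}h_k^{-d}$, Proposition 3 gives $\beta_R\le1/4$ for a sufficiently large constant $C_2$.

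If $N_k=1$, then $h_k=\varrho h_{k-1}$. Otherwise, minimality gives $h_k\ge\frac12(h_{k-1}^{d-\kappa}/\tilde n)^{1/(d+4)}$. By (2), monotonicity of $\gamma_k$, and induction,

$$h_k\ge\varrho^k\,\tilde n^{-\gamma_k/2}.$$

The returned decision is a function of $(\Pi_R,z_R)$. Since $\beta_R\le1/4$, any guess of the bit $\omega(z_R)$ from these variables is wrong with probability at least $1/4$. The two possible optimizers are $\varrho h_R$ apart. Applying this to the guess given by the nearer optimizer, Lemma 4 shows that the expected gap is at least a constant times $h_R^2$. This is at least $c^Rn^{-\gamma_R}$. Some fixed instance and profile attain at least this average.

For the second bound, use a tree of depth one with the root pointer fixed at zero, and allow any number of epochs. Then $z_1$ is uniform on $N_1^\kappa$ nodes, independently of the pointers and data. Inequalities (15) and (16) did not use the communication restriction, so they apply to the complete data and give $\beta_1\le C(nh_1^4/N_1^\kappa)^{1/2}$. Taking $N_1=\lceil C_3n^{1/(4+\kappa)}\rceil$ with a large constant $C_3$ makes this at most $1/4$. The same testing argument gives a gap of at least $cn^{-2/(4+\kappa)}$. ∎

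## 6 Centralized benchmark

A coordinator that sees every observation immediately corresponds to an unrestricted number of exchanges. By Theorems 1 and 2, its minimax gap is $n^{-2/(4+\kappa)}$ up to logarithms. The next result gives the full comparison.

**Corollary 1.** Uniformly in $n\ge3$ and $R\ge1$,

$$c(\log n)^{-C}n^{-\gamma_R}\le\mathcal E_n(R)\le C(\log n)^Cn^{-\gamma_R}.\tag{17}$$

If $p\ge d$, one exchange attains the centralized rate up to logarithms. If $p<d$, then $\mathcal E_n(R_n)=\widetilde{\mathcal O}(n^{-2/(4+p)})$ as $n\to\infty$ if and only if

$$R_n\ge\frac{\log\log n-\log\log\log n}{\log\frac{d+4}{d-p}}-\mathcal O(1).$$

*Proof.* Let $\lambda=(d-\kappa)/(d+4)$. If $\lambda^R\log n\le1$, then $n^{-\gamma_R}\le Cn^{-2/(4+\kappa)}$, and the second bound of Theorem 2 applies. Otherwise, $R=\mathcal O(\log\log n)$, so the factor $c^R$ in the first bound is at least $(\log n)^{-C}$. Together with Theorem 1, this proves (17).

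By (17), the centralized rate is attained up to logarithms exactly when $\lambda^{R_n}\log n=\mathcal O(\log\log n)$. This gives the remaining claims. ∎

**Corollary 2.** Consider a fixed connected graph of diameter $D$. Suppose the agents use $RD$ steps of neighbor communication and may sample adaptively before every step. Then the minimax gap satisfies (17).

*Proof.* Flooding implements an exchange in $D$ steps, which gives the upper bound. For the lower bound, mark two agents at distance $D$ and group the steps into $R$ blocks of length $D$. An observation of one marked agent cannot influence a query of the other in the same block. Each marked agent's queries in block $k$ are thus determined by $\Pi_{k-1}$ and its own observations. This is the only communication property used in Proposition 3. ∎

**Remark 2.** The table lists $\gamma_R$ for $d=10$, the dimension of the sensor example in [1]. The first exchange has the same exponent for every $p$. Undecided levels reduce the benefit of every later exchange, and remove it entirely once $p\ge d$.

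| Undecided agents | $R=1$ | $R=2$ | $R=3$ | $R=5$ | Centralized |
|---|---|---|---|---|---|
| $p=0$ | 0.143 | 0.245 | 0.318 | 0.407 | 0.500 |
| $p=1$ | 0.143 | 0.235 | 0.294 | 0.356 | 0.400 |
| $p=4$ | 0.143 | 0.204 | 0.230 | 0.246 | 0.250 |
| $p\ge10$ | 0.143 | 0.143 | 0.143 | 0.143 | 0.143 |

## 7 Conclusion

We determined, up to logarithmic factors, the minimax accuracy of distributed CVaR optimization for every number of exchanges and undecided risk levels. Each exchange multiplies the remaining deficit in the exponent by $(d-\kappa)/(d+4)$. Under a limited communication budget, the graph diameter therefore affects the exponent itself. The sharp logarithmic factors, the dependence of the constants on $d$ and $m$, and the effect of bounded message sizes remain open.

## 8 Appendix

*Proof of Lemma 1.* For $i>p$, the claims follow from convexity of CVaR and the bound $|\hat\Phi^i-\Phi^i|\le\Delta$ below. Let $i\le p$, and omit the index.

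The expression minimized in (3) is continuous and jointly convex in $(x,y,\tau)$, and is semiconcave in $y$. Minimization over $\tau\in[0,1]$ preserves these properties.

For every real $a$, we have $\frac12a_+^2\ge a/\alpha-1/(2\alpha^2)$, with equality at $a=1/\alpha$. Taking $a=y+\Phi(x,\tau)$ shows that the right side of (6) is at least $C_\alpha(x)$. Equality holds when $\tau\in[0,1]$ attains the CVaR and $y=1/\alpha-\Phi(x,\tau)\in[0,\bar y]$.

Fix $x$ and $y\in[0,\bar y]$. Since $\Phi(\tau)=\int_\tau^1\mathbb P(J>t)\,dt$, we have $|\hat\Phi-\Phi|\le\Delta$, and hence $|\hat H-H|\le(\bar y+1)\Delta$.

Both $H$ and $\hat H$ are convex and semiconcave in $y$, so they are differentiable. Their derivatives are $a=y+\Phi(\tau)$ and $\hat a=y+\hat\Phi(\hat\tau)$, where $\tau$ and $\hat\tau$ are respective minimizers in (3). If $\tau=\hat\tau$, then $|a-\hat a|\le\Delta$.

Otherwise, assume by symmetry that $\tau<\hat\tau$. Monotonicity of $\Phi$ gives $\hat a\le a+\Delta$. The one-sided optimality conditions give

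$$a\,\mathbb P(J>\tau)\le1\le\hat a\,\hat{\mathbb P}(J\ge\hat\tau)\le\hat a\big(\mathbb P(J>\tau)+\Delta\big).$$

Multiplying the last two inequalities by $a$ and using the first yields $a\le\hat a+a\hat a\Delta$. Thus $|a-\hat a|\le(\bar y+1)^2\Delta$, which proves the Lipschitz bound. ∎

*Proof of Lemma 2.* Convex minimization from logarithmically many inexact values goes back to [21], and maximum-volume bases are used in [22]. We give a direct proof for the weaker estimates (5).

By John's theorem [23], every convex body contains an ellipsoid whose $d$-fold dilation about its center contains the body. In particular, fat simplices exist when $c_d$ is small enough.

Write $S(t)=\{\phi\le\phi^*+t\}$. Start with the value $t\in[M',2M')$ of the form $2^j\cdot32\theta'$, and with a regular simplex $T$ inscribed in $\mathbb B$. Then $T\subseteq S(t)$, and $\operatorname{vol}S(t)/\operatorname{vol}T$ is bounded in terms of $d$ and $A$. We show how to pass from any such simplex to a fat simplex in $S(t/2)$ with $\mathcal O(1)$ estimates, provided $t\ge32\theta'$.

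In $T$-coordinates, the volume bound places $S(t)$ in a ball of known bounded radius. By convexity, $S(t/16)$ contains a translate of $S(t)/16$, and hence a ball of radius $1/16$. Its John ellipsoid $E$ therefore has all semiaxes at least $1/(16d)$, and $\operatorname{vol}E\ge(16d)^{-d}\operatorname{vol}S(t)$.

A sufficiently fine lattice, with mesh depending only on $d$, has $d+1$ points in $E$ that span volume at least $c_d'\operatorname{vol}E$. To see this, map $E$ to the unit ball and round the vertices of a regular simplex inscribed in $\frac12\mathbb B$.

Request estimates at all lattice points of $K$ in the bounded ball, and let $\hat\mu$ be the least answer. Then

$$\phi^*-\theta'\le\hat\mu\le\phi^*+t/16+\theta'.\tag{18}$$

Retain the points whose answers are at most $\hat\mu+t/16+2\theta'$. These include all lattice points in $S(t/16)$.

Return to the original coordinates. Every retained point $x$ satisfies

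$$\phi^{[M']}(x)\le\phi^*+t/8+4\theta'\le\phi^*+t/4.$$

Hence there is $z\in S(t/4)$ with $\|x-z\|\le\zeta:=t/(4M')\le1/2$. We can write $(1-\zeta)x=(1-\zeta)z+\zeta u$ with $u\in\mathbb B$, so

$$\phi((1-\zeta)x)\le\phi^*+t/4+\zeta M'=\phi^*+t/2.$$

Take a maximum-volume simplex with retained vertices and multiply it by $1-\zeta$. It lies in $S(t/2)$ and has volume at least $c_d\operatorname{vol}S(t)$, where $c_d=c_d'(32d)^{-d}$. This constant does not depend on the initial volume ratio, so the step can be repeated.

The last step has $t=32\theta'$. It returns the required simplex, and (18) gives $|\hat\mu-\phi^*|\le3\theta'$. ∎

*Proof of Lemma 4.* For a node of depth $k$,

$$|\chi_z|\le C\varrho h_k^2,\qquad \|\nabla\chi_z\|\le C\varrho h_k,\qquad \|\nabla^2\chi_z\|\le C\varrho.$$

The Hessian vanishes on the core of $z$ and outside $Q_z$. By nesting, at most one $\chi_z$ has a nonzero Hessian at any point. For small $\varrho$, the two marked functions therefore satisfy $\nabla^2\psi^i\succeq I/4$. They and their gradients are uniformly bounded on $\mathcal X$, because $h_k\le\varrho^k$.

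Choose $\mu_2$ so that the derivative in $\xi$ of the bracket in (14) lies in $[-3/2,-1/2]$. Then choose $\mu_1$ to meet the bounds $L$ and $U$. Since $b\ge0$, the losses are convex. This proves the first claim.

For fixed $x$, the map $\xi\mapsto J^i(x,\xi)$ is a smooth bijection onto an interval. This interval does not depend on the value $\psi^i(x)$, because $b(0)=b(1)=0$. By the change-of-variables formula, the density on it is bounded below and is uniformly Lipschitz in $\psi^i(x)$. Changing that value by $\Delta$ thus gives a chi-squared divergence, and hence a Kullback–Leibler divergence, of at most $C\Delta^2$. Changing $\omega(z)$ alters only its owner's function, only in $Q_z$, and by at most $Ch_k^2$. This proves the second claim.

Since $J^i$ decreases in $\xi$, its CVaR is its average over $[0,\alpha_i]$. The average of $b$ there is one. For the announced profile, $\mathcal C_\alpha(x)$ is therefore a constant plus

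$$\frac{\mu_1\mu_2}{m}\Big[\tfrac12\|x\|^2-\sum_z\chi_z(x)-\sum_{i\le\kappa}(z_R)_i\,x_i\Big].$$

The bracket has Hessian at least $I/2$. On the core of $z_R$, only $\chi_{z_0},\dots,\chi_{z_R}$ contribute, and all are affine. The gradient of the bracket there is $x-z_R-t(z_R)$. The point $z_R+t(z_R)$ lies in this core and in $\mathcal X$, so it is the minimizer. Strong convexity gives the third claim. ∎
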